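\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Rates for Networked Information Aggregation with Few Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the networked learning model of Kearns, Roth, and Ryu (SODA'26), each agent on a path fits a least-squares predictor from its own features and its predecessor's prediction. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam showed that when every $M$ consecutive agents see all the features, the worst-case excess error at depth $D\ge M^2$ is $\Theta(M^2/D)$. Their hard path uses $M$ different feature sets. We ask for the rate when only $K$ different feature sets occur, as when a few parties are consulted repeatedly in an arbitrary order.

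For fixed $K$ and large $M$, the rate is $M^{2-\Theta(1/K)}/D$. We prove an upper bound of $O(K^4M^{2-2/(K-2)}/D)$ for $K\ge4$, and a lower bound of $\Omega(\min\{1,M^{2-60/K}/D\})$ for $K\ge100$. Thus no fixed number of parties attains the quadratic rate, but $\Theta(1/\varepsilon)$ parties are necessary and sufficient to come within $M^\varepsilon$ of it. We also locate the point where the slowdown begins: three or four parties have rate $\Theta(M/D)$, while five can be slower by a power of $M$. The lower bounds extend to logistic classification.
\end{abstract}

\section{Introduction}

A long chain of predictions need not involve many different predictors. A few institutions, each holding some columns of a shared data set, may pass one forecast back and forth. A few specialized models may be called thousands of times in one pipeline. Their turns are rarely regular, and some parties may exchange many messages while another waits. Waiting clearly delays the aggregation of their information. Can the messages exchanged during the wait delay it further?

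We study this question in the model of Kearns, Roth, and Ryu~\cite{KRR26}. Agent $A_t$ on a path $A_1\to\cdots\to A_D$ sees a set $S_t$ of features and the prediction of $A_{t-1}$. It outputs the best linear predictor of the label from these inputs. Its excess error is measured against the best linear predictor from all the features. The path is $M$-covered if each feature is seen at least once among any $M$ consecutive agents. Under bounds on the feature moments and the optimal coefficients, \cite{KRR26} proved excess error $O(M/\sqrt D)$. Bateni et al.~\cite{BHH26b} improved this to $O(M^2/D)$ and gave a matching instance for $D\ge M^2$.

In that instance, $M$ plays two roles. It is the time a feature waits to be seen again, and it is the number of different agents, whose features are spaced evenly around a circle. We separate the roles. A \emph{party} is a feature set that occurs among $S_1,\dots,S_D$, and $K$ is the number of parties. Taking the instance of \cite{BHH26b} with $K\ge8$ points on the circle and repeating each agent $\lfloor M/K\rfloor$ times gives error $\Omega(KM/D)$ at large depth. It is natural to guess that this is the truth, with one factor for waiting and one for the variety of agents. We show that the guess is wrong, and that the bound $M^2/D$ is not tight for any fixed $K$ either.

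\subsection{Our Contributions}

Let $\cE_K(M,D)$ be the worst-case excess error at the end of an $M$-covered path of depth $D$ with at most $K$ parties. The number of features is unrestricted, and Section~\ref{sec:prelim} gives the normalization. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Table~\ref{tab} compares our bounds with those that follow from \cite{BHH26b}.

\begin{table}[t]
\centering\small
\caption{Bounds on $\cE_K(M,D)$ for large $M$ and $D\ge M^2$.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\toprule
Result & Parties & From \cite{BHH26b} & This work\\
\midrule
Rate & $K=3,4$ & $O(M^2/D)$ & $\Theta(M/D)$\\
Upper bound & fixed $K\ge5$ & $O(M^2/D)$ & $O(M^{2-2/(K-2)}/D)$\\
Lower bound & $K=5$ & -- & $\Omega(M^{1+c_0}/D)$, $c_0>0$\\
Lower bound & fixed $K\ge100$ & $\Omega(M/D)$ & $\Omega(M^{2-60/K}/D)$\\
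Lower bound & $K=\lceil2\log_2M\rceil$ & $\Omega(M\log M/D)$ & $\Omega(M^2/(D\log^CM))$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Regression}

Any fixed number of parties beats the general rate by a power of $M$.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $K\ge4$ and $M,D\ge1$,
\[
\cE_K(M,D)\le CK^4\,\frac{M^{2-2/(K-2)}}{D}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
A path is slow only if its prediction can drift far while its error barely drops. Suppose a block with $k$ parties moves the prediction a distance $h$, along a route of length $\ell$, and lowers the error by $\Delta$. We prove that $h^k\le(Ck^2)^k\ell^{k-2}\Delta$. The drift between two small rounds that involve every party is limited by orthogonality, and induction on $k$ limits the large rounds. We apply this inside a minimal block that sees all features. Its first and last parties appear only once, so $k=K-2$ suffices.
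\end{proof}

Our main result is that the saving of order $1/K$ in the exponent is the right one.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $K\ge100$, all $M\ge M_0(K)$, and all $D\ge1$,
\[
\cE_K(M,D)\ge c\min\Bigl\{1,\frac{M^{2-60/K}}{D}\Bigr\}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Two of the parties could recover the label together, but each speaks only once per cycle. Between their turns, the other parties steer the residual until the next of the two has almost nothing to add. This requires a product of projections that turns a vector through a constant angle while barely shortening it.

Such steering is easy with many subspaces. We simulate many subspaces by few. A fine mechanism carries out each step of a coarse one, and the coarse subspace being simulated is encoded by which subspaces are left unused. With $O(L)$ subspaces we stack $L$ such layers, and they share one overhead that costs only a $1/L$ fraction of the exponent. Each layer is built in the same way from a larger supply of simulated subspaces. The supply grows as a tower and the losses form a geometric series.
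\end{proof}

In particular, $O(1/\varepsilon)$ parties can keep the error constant up to depth $M^{2-\varepsilon}$, and by Theorem~\ref{thm:upper} this needs $\Omega(1/\varepsilon)$ parties. We do not determine the exact exponent for any fixed $K\ge5$. We do determine when it first exceeds one.

\begin{theorem}[Threshold at five parties]\label{thm:five}
For $K\in\{3,4\}$, $M\ge12$, and all $D$, we have $\cE_K(M,D)=\Theta(\min\{1,M/D\})$. There is a constant $c_0>0$ such that $\cE_5(M,D)\ge c\min\{1,M^{1+c_0}/D\}$ for all large $M$ and all $D$.
\end{theorem}

The same tools apply when $K$ grows with $M$.

\begin{corollary}[Logarithmically many parties]\label{cor:log}
For large $M$ and $K\ge2\log_2M$, we have $\cE_K(M,D)\ge c\min\{1,M^2/(D\log^CM)\}$. No bound of this form holds when $K=o(\log M/\log\log M)$.
\end{corollary}

\subsubsection{Classification}

In the protocol of \cite{BHH26a}, agents minimize binary cross-entropy and pass logits. Our hard instances are Gaussian, so the transfer theorem of \cite{BHH26b} applies to them.

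\begin{corollary}[Classification lower bounds]\label{cor:class}
The lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:five} and Corollary~\ref{cor:log} also hold for the excess cross-entropy of logit-passing agents.
\end{corollary}

\subsection{Additional Related Work}

Pal~\cite{Pal26} sharpened the lower bound for the cyclic example of \cite{KRR26}, which also has $M$ parties. Bateni et al.~\cite{BHH26c} let a designer choose the network, and show that error $\Omega(1/D)$ is unavoidable on paths of single-feature agents, even with three features. Neither work bounds the dependence on $M$ in terms of $K$.

\paragraph{Products of projections.}
Amemiya and Ando~\cite{AA65} asked whether arbitrary products of finitely many orthogonal projections converge in norm. Sakai~\cite{Sak95} proved that they do when every projection recurs within a bounded gap, by comparing displacement with lost norm. Kirchheim, Kopeck\'a, and M\"uller~\cite{KKM09} studied this comparison for arbitrary orders. Lemma~\ref{lem:drift} is an inequality of this kind, for updates that are nonlinear because each agent also rescales the incoming prediction. Paszkiewicz~\cite{Pas12} answered the question negatively with five projections, and Kopeck\'a and M\"uller~\cite{KM14} with three; see also \cite{KP17}. These constructions turn a vector with arbitrarily small loss, using very long products. Coverage allows us only $M$ factors, so we need a nearly optimal tradeoff among loss, length, and the number of projections.

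\paragraph{Borrowed tools.}
The coordinates in Lemma~\ref{lem:path} are those used for two-parent gadgets in \cite{BHH26c}. The repeated folding in Lemma~\ref{lem:fold} is the idea behind the Klee--Minty cube~\cite{KM72} and the polygon formulation of Ben-Tal and Nemirovski~\cite{BN01}. Lemma~\ref{lem:exact} uses error diffusion and the positive definiteness of the Gaussian kernel~\cite{Sch38}. Lemma~\ref{lem:three} is a quantitative form of the method of \cite{Pas12,KM14}, as presented in \cite[Lemmas~2.1 and~2.2]{KP17}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model, Parties, and Benchmark}

The features $x_1,\dots,x_d$ and the label $Y$ have finite second moments, and $\ip{U}{V}=\E[UV]$. Let $V_t=\operatorname{span}\{x_i:i\in S_t\}$. With $f_0=0$, the prediction $f_t$ of agent $A_t$ is the orthogonal projection of $Y$ onto $V_t+\R f_{t-1}$. The path has no other incoming edges, since an extra parent would act as an extra feature.

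The global predictor $f^\star$ is the projection of $Y$ onto the span of all features. An instance is \emph{normalized} if $\norm{x_i}\le1$ for all $i$ and $f^\star=\sum_iw^\star_ix_i$ with $\sum_i|w^\star_i|\le3$. Other bounds only rescale the results. The excess error of $A_t$ is $E_t=\norm{Y-f_t}^2-\norm{Y-f^\star}^2$. Then $\cE_K(M,D)$ is the supremum of $E_D$ over normalized $M$-covered paths with at most $K$ parties and any finite $d$.

\subsection{Least-Squares Facts}

Replacing $Y$ by $f^\star$ changes no prediction and no excess error, so we assume $Y=f^\star$. Write $r_t=Y-f_t$ and $u_t=f_t-f_{t-1}$. Then $E_t=\norm{r_t}^2\le9$, and $r_t$ is orthogonal to $V_t$, $f_{t-1}$, and $f_t$. Expanding squares gives two identities from \cite{KRR26}:
\begin{equation}\label{eq:basic}
\norm{u_t}^2=E_{t-1}-E_t,\qquad 2\ip{r_s}{f_t}=\norm{f_t-f_s}^2+E_s-E_t.
\end{equation}
An agent of the same party as its predecessor leaves the prediction unchanged.

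Let $R_t$ be the distance from $f_t$ to $V_t$. Since $r_t\perp V_t$, the vectors $f_t$ and $Y$ have the same projection $m$ onto $V_t$. Hence $R_t^2=\norm{f_t-m}^2=\norm{Y-m}^2-E_t$. For agents $s,t$ of the same party, this gives
\begin{equation}\label{eq:radius}
R_t^2-R_s^2=E_s-E_t,\qquad \norm{f_t-f_s}\le R_s+R_t.
\end{equation}

The \emph{block} $(a,b]$ consists of the agents $a+1,\dots,b$. Its \emph{diameter} is that of $\{f_a,\dots,f_b\}$, its \emph{length} is $\ell=\sum_{a<t\le b}\norm{u_t}$, and its \emph{drop} is $\Delta=E_a-E_b$. By \eqref{eq:basic}, $\sqrt\Delta\le\ell\le\sqrt{(b-a)\Delta}$.

\section{Upper Bound for Few Parties}

The upper bound rests on the following lemma. Let $C_0=10^4$.

\begin{lemma}[Drift]\label{lem:drift}
Let $k\ge2$. A block $(a,b]$ with at most $k$ parties, length $\ell$, and drop $\Delta$ satisfies
\[
\norm{f_b-f_a}\le C_0k^2\,\ell^{1-2/k}\Delta^{1/k}.
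\]
\end{lemma}

Applied to sub-blocks, the lemma gives the same bound on the diameter. We first deduce the theorem, following the block argument of \cite{KRR26,BHH26b}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k=K-2$. Consider $M$ consecutive agents over which the error falls from $E$ to $E'$. Among them choose a minimal block that sees all features, and let $b$ be its last agent. By minimality, the parties of its first and last agents occur nowhere else in it. So the agents strictly between them have at most $k$ parties. By Lemma~\ref{lem:drift}, every agent $t$ of the block satisfies
\[
\norm{f_b-f_t}\le h:=2C_0k^2M^{1/2-1/k}\sqrt{E-E'}.
\]
If agent $t$ sees $x_i$, then $|\ip{r_b}{x_i}|=|\ip{r_b-r_t}{x_i}|\le h$. Therefore $E'\le E_b=\ip{r_b}{Y}\le3h$. That is,
\[
E'^2\le\Gamma(E-E'),\qquad \Gamma=36C_0^2k^4M^{1-2/k}.
\]
Assume $E'>0$. If $E'\ge E/2$, this gives $1/E'-1/E\ge1/(2\Gamma)$. If $E'<E/2$, then $1/E'-1/E\ge1/E\ge1/\Gamma$. Starting from $1/E_0\ge1/\Gamma$ and summing over $\lfloor D/M\rfloor$ disjoint windows gives $E_D\le2\Gamma M/D$.
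\end{proof}

\subsection{Anchors}

An index $\sigma\in[a,b]$ is a \emph{$g$-anchor} of the block $(a,b]$ if every party of the block has an agent $\tau$ in the block with $\norm{f_\sigma-f_\tau}\le g$ and $|E_\sigma-E_\tau|\le g^2$. The residual at an anchor is nearly orthogonal to what any party can add. The next lemma uses weights to undo the rescaling by the agents.

\begin{lemma}\label{lem:weights}
Suppose $(a,b]$ has drop at most $\Delta$, and $R_t\ge2\sqrt\Delta>0$ for all its agents. There are weights $w_a,\dots,w_b>0$ such that every $g$-anchor $\sigma$ with $g\le\min_tR_t$ satisfies
\[
\bigl|w_t\ip{r_\sigma}{f_t}-w_{t-1}\ip{r_\sigma}{f_{t-1}}\bigr|\le5g\,w_{t-1}\norm{u_t}\qquad(a<t\le b).
\]
\end{lemma}

\begin{proof}
Since $R_t>0$, agent $t$ gives $f_{t-1}$ a nonzero coefficient. So we can write $u_t=\beta_tf_t+v_t$ with $v_t\in V_t$. Taking distances to $V_t$ gives $|\beta_t|R_t\le\norm{u_t}$, hence $|\beta_t|\le1/2$. Set $w_a=1$ and $w_t=(1-\beta_t)w_{t-1}$. Then $w_tf_t-w_{t-1}f_{t-1}=w_{t-1}v_t$.

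Let $\tau$ be the agent of $t$'s party supplied by the anchor. Since $r_\tau$ is orthogonal to $v_t$ and $f_\tau$,
\[
\ip{r_\sigma}{v_t}=\ip{r_\sigma-r_\tau}{u_t}-\beta_t\ip{r_\sigma-r_\tau}{f_t-f_\tau}-\beta_t\ip{r_\sigma}{f_\tau}.
\]
By \eqref{eq:radius}, $R_\tau\le2R_t$ and $\norm{f_t-f_\tau}\le3R_t$. By \eqref{eq:basic}, $|\ip{r_\sigma}{f_\tau}|\le g^2\le gR_t$. The three terms are therefore at most $g\norm{u_t}$, $3g\norm{u_t}$, and $g\norm{u_t}$ in absolute value.
\end{proof}

\begin{lemma}[Two anchors]\label{lem:anchors}
If $a$ and $b$ are $g$-anchors of a block $(a,b]$ with length $\ell$ and drop $\Delta$, then $\norm{f_b-f_a}\le4g+6\sqrt\Delta+7\sqrt{g\ell}$.
\end{lemma}

\begin{proof}
Assume $\Delta>0$. Suppose some agent has $R_t<g+2\sqrt\Delta$. By \eqref{eq:radius}, the predictions of its party in the block are within $2g+6\sqrt\Delta$ of each other. Both $f_a$ and $f_b$ are within $g$ of such a prediction, so the bound holds.

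Otherwise Lemma~\ref{lem:weights} applies. Choose $t\in[a,b]$ with the largest weight. For $\sigma\in\{a,b\}$, sum the lemma between $\sigma$ and $t$. Since $\ip{r_\sigma}{f_\sigma}=0$, we get $|\ip{r_\sigma}{f_t}|\le5g\ell$. By \eqref{eq:basic}, $\norm{f_t-f_\sigma}^2\le10g\ell+\Delta$ for both choices of $\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}

We assume $\Delta>0$ and induct on $k$.

\paragraph{Two parties.}
Delete immediate repetitions, so that the parties alternate. Let $t_0$ be the last agent with $R_{t_0}<2\sqrt\Delta$, or $t_0=a$ if there is none. In the first case, one of the first two agents has the party of $t_0$. So \eqref{eq:radius} gives $\norm{f_{t_0}-f_a}\le6\sqrt\Delta$ in both cases. We may assume $b\ge t_0+2$.

Lemma~\ref{lem:weights} applies to $(t_0,b]$, and each $\sigma\ge t_0+2$ is a $\norm{u_\sigma}$-anchor of this block. For an interval of indices $I\subseteq[t_0+1,b]$, let $w_I$ be its largest weight. If $u_\sigma$ is no longer than any step between consecutive indices of $I$, summing the lemma gives
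\begin{equation}\label{eq:osc}
\bigl|w_t\ip{r_\sigma}{f_t}-w_{t'}\ip{r_\sigma}{f_{t'}}\bigr|\le5w_I\Delta\qquad(t,t'\in I).
\end{equation}
Let $\sigma\in[t_0+2,b]$ minimize $\norm{u_\sigma}$, and let $h=\max_{t_0<t\le b}\norm{f_t-f_\sigma}$. Suppose $h>100\sqrt\Delta$. Move from a maximizing index toward $\sigma$, and stop when the distance to $f_\sigma$ is first at most $h/2$. Let $I$ be the indices visited. On $I$ this distance lies in $[0.49h,h]$, so $\ip{r_\sigma}{f_t}\in[0.12h^2,0.51h^2]$ by \eqref{eq:basic}. Then \eqref{eq:osc} gives $w_t\ge w_I/5$ throughout $I$.

Now apply \eqref{eq:osc} to the shortest step $u_{\sigma'}$ inside $I$, with $t'=\sigma'$. It gives $\ip{r_{\sigma'}}{f_t}\le25\Delta$, so $\norm{f_t-f_{\sigma'}}^2\le51\Delta$ on $I$. But the two ends of $I$ are at least $h/2>50\sqrt\Delta$ apart, a contradiction. Hence $h\le100\sqrt\Delta$ and $\norm{f_b-f_a}\le207\sqrt\Delta$.

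\paragraph{More parties.}
Let $k\ge3$ and $h=\norm{f_b-f_a}\le\ell$. Since $\sqrt\Delta\le\ell$, we may assume $h>C_0k^2\sqrt\Delta$. Cut the block into rounds, ending a round as soon as $k$ parties have appeared in it. The last round may be incomplete. For round $j$, with length $\ell_j$ and drop $\Delta_j$, put
\[
h_j=C_0k^2\bigl(\ell_j^{k-3}\Delta_j\bigr)^{1/(k-1)}\ge C_0k^2\sqrt{\Delta_j}.
\]
Without its last agent, a round has at most $k-1$ parties. By induction and $C_0(k-1)^2+1\le C_0k^2$, its diameter is at most $h_j$. With $p=(k-1)/(k-2)$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_jh_j^p\le(C_0k^2)^p\bigl(\ell^{k-3}\Delta\bigr)^{1/(k-2)}.
\end{equation}

Set $g=h^2/(400k^2\ell)\le h/(400k^2)$, and call a round small if $h_j\le g$. If there are small complete rounds, Lemma~\ref{lem:anchors} applies from the start of the first to the end of the last. This stretch and a possible small incomplete round move the prediction by at most $5g+6\sqrt\Delta+7\sqrt{g\ell}\le h/k$. No remaining round is small, so
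\[
(1-1/k)h\le\sum_{j:\,h_j>g}h_j\le g^{1-p}\sum_jh_j^p.
\]
Raise this to the power $k-2$, and use \eqref{eq:holder} and $(1-1/k)^{k-2}\ge1/3$. We obtain
\[
h^k\le1200k^2(C_0k^2)^{k-1}\ell^{k-2}\Delta\le(C_0k^2)^k\ell^{k-2}\Delta,
\]
which completes the induction.\qed

\section{Lower Bounds}

We reduce the lower bounds to a problem about projections, and then to a more flexible problem about walks. All spaces below are Euclidean and finite-dimensional.

\subsection{From Projections to Paths}

\begin{definition}[Turn]
A \emph{$(k,n,\eta)$-turn} consists of a unit vector $v$ and a product $T$ of at most $n$ orthogonal projections, of which at most $k$ are distinct, such that $\norm{Tv-v}\ge1/2$ and $\norm{Tv}^2\ge1-\eta$.
\end{definition}

\begin{lemma}\label{lem:path}
If a $(k,n,\eta)$-turn exists with $0<\eta\le1$, then for all $M\ge8n+4$ and all $D$,
\[
\cE_{k+2}(M,D)\ge\frac1{2600}\min\Bigl\{1,\frac{M}{\eta D}\Bigr\}.
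\]
The instance is centered and jointly Gaussian, with $Y=f^\star$ of variance one.
\end{lemma}

\begin{proof}
Write $T=P_n\cdots P_1$ on a space $H$, repeating factors if needed. Continue the sequence by $P_{n+i}=P_{n+1-i}$, and let $v_s=P_s\cdots P_1v$ for $0\le s\le2n$. Then $v_{2n}=Sv$ for $S=T^*T$. Since $0\preceq S\preceq I$ and $\ip{Sv}{v}\ge1-\eta$,
\begin{equation}\label{eq:return}
\norm{v_{2n}-v}^2\le\eta,\qquad\norm{v_s}^2\ge1-2\eta,\qquad\norm{v_s-v_{s-1}}^2\le2\eta.
\end{equation}

\emph{The instance.}
Add two orthonormal directions $e,e_0$ to $H$, and identify an orthonormal basis of the result with independent standard Gaussians. Let each $P_s$ fix $e_0$. Put $\gamma^2=\min\{1/100,M/(54\eta D)\}$, $\rho=\norm{Tv-v}\in[1/2,2]$, and
\[
u=(Tv-v)/\rho,\qquad p_s=e_0+\gamma v_s,\qquad b=u-\gamma\ip{u}{v}e_0.
\]
Then $\ip{b}{p_s}=\gamma\ip{u}{v_s-v}$, so $b\perp p_0$. The label is $Y=e$. There are three kinds of parties.
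\begin{itemize}
\item Each distinct $P_s$ has a party that sees an orthonormal basis of its kernel in $H$.
\item The \emph{reset party} sees an orthonormal basis of the complement of $p_0$ in $\R e_0\oplus H$, chosen to contain $b/\norm b$.
\item The \emph{label party} sees only $(e+b)/\norm{e+b}$.
\end{itemize}
The instance is normalized, since $Y=(e+b)-b$ and $\norm{e+b}+\norm b\le3$.

If an agent's input space contains vectors $e+h$ with $h\perp e$, its prediction is $(e+h)/(1+\norm h^2)$ for the shortest such $h$. Its error is $\norm h^2/(1+\norm h^2)$. In these coordinates, the party of $P_s$ replaces $h$ by $P_sh$, and the reset party projects $h$ onto $\R p_0$. The label party replaces $h$ by the shortest vector on the line through $h$ and $b$.

\emph{The schedule.}
The first cycle is: label, $P_n,\dots,P_1$, reset. It produces $h=b$, then $h=T^*b$, and finally $h=\lambda_0p_0$ with $\lambda_0=\ip{b}{p_n}/\norm{p_0}^2=\gamma\rho/\norm{p_0}^2$.

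Suppose a cycle ends at $h=\lambda p_0$ with $0<\lambda\le\lambda_0$. Let $m_s=\ip{b}{p_s}-\lambda\norm{p_s}^2$. Then $m_n\ge0$. By \eqref{eq:return}, $m_{2n}\le\gamma\sqrt\eta$ and
\[
|m_s-m_{s-1}|\le\gamma\sqrt{2\eta}+4\gamma^3\eta\le2\gamma\sqrt\eta.
\]
So some $s\in[n,2n]$ has $|m_s|\le2\gamma\sqrt\eta$. The next cycle is: $P_1,\dots,P_s$, label, $P_s,\dots,P_1$, reset.

The label party receives $h=\lambda p_s$, whose norm is at most $2\gamma\le1/5$. Thus $\norm{b-h}\ge4/5$, and the output $h'$ satisfies
\[
\ip{h'}{h}=\norm{h'}^2=\lambda^2\Bigl(\norm{p_s}^2-\frac{m_s^2}{\norm{b-h}^2}\Bigr)\ge\lambda^2\bigl(\norm{p_0}^2-9\gamma^2\eta\bigr).
\]
The cycle ends at $\lambda'p_0$, where
\[
\lambda'=\frac{\ip{h'}{p_s}}{\norm{p_0}^2}=\frac{\norm{h'}^2}{\lambda\norm{p_0}^2}\in\bigl[(1-9\gamma^2\eta)\lambda,\ \lambda\bigr].
\]

Each cycle contains every party and has at most $4n+2$ agents. Pad it to $\lfloor M/2\rfloor$ agents by repeating the reset party. Any $M$ consecutive agents then contain a whole cycle, so the path is $M$-covered. At most $3D/M$ cycles after the first begin by depth $D$. After them $\lambda\ge\lambda_0/2$, by Bernoulli's inequality and the choice of $\gamma$. Hence $\norm h\ge\gamma/5$, and $E_D\ge\gamma^2/26$ because errors do not increase.
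\end{proof}

\subsection{From Walks to Projections}

A \emph{system} is a space with a list of nonempty affine subspaces, called its \emph{colors}. A \emph{$\delta$-step of color $F$} goes from $\xi$ to $\xi'$, where both points are within $\delta$ of $F$ and $\xi'-\xi$ is normal to $F$. Unlike a projection, such a step leaves us a choice. Steps can be combined in the following way. If $\xi$ is within $\delta$ of several colors, we may add one normal vector of each in turn. When these vectors have total norm at most $\delta'$, all the resulting steps are $(\delta+\delta')$-steps.

\begin{definition}[Mover]
Let $\delta\le1$ and $X\ge2$. A \emph{$(\delta,n)$-mover} for a space $U\ne\{0\}$, with \emph{overhead} $X$, is a system on a space $U\oplus W$ in which any $y,y'$ in the unit ball of $U$ are joined by a walk from $(y,0)$ to $(y',0)$, subject to the following.
\begin{itemize}
\item[(M1)] The walk has at most $Xn$ steps, all of them $X\delta$-steps, and stays in the ball of radius $X$. The dimension and the number of colors are at most $X$.
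\item[(M2)] The $U$-component of the walk, called the \emph{main variable}, stays on the segment $[y,y']$.
\item[(M3)] Except for one color, the \emph{contact}, all normal spaces lie in $W$.
\end{itemize}
\end{definition}

Crossing a unit distance takes order $1/\delta$ steps of size $\delta$. Section~\ref{sec:movers} shows that few colors come close to this.

\begin{proposition}\label{prop:mover}
Fix an integer $L\ge5$. As $\delta\to0$, there are $(\delta,\delta^{-1-2/L})$-movers with at most $11L+4$ colors and overhead $\delta^{-o(1)}$.
\end{proposition}

The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:exact}
A $(\delta,n)$-mover with $k$ colors and overhead $X$, where $X^2\delta\le1/10$, yields a $(k+8,X^Cn,X^Cn\delta^2)$-turn with $\norm{Tv-v}\ge2/3$.
\end{lemma}

\begin{lemma}\label{lem:three}
Let $P_1,\dots,P_k$ be orthogonal projections on $H$, and let $0<\varepsilon\le1/2$. There are three orthogonal projections on a space containing $H$, and products $T_1,\dots,T_k$ of them, such that $\norm{T_jv-P_jv}\le\varepsilon\norm v$ for all $v\in H$. Each product has at most $\varepsilon^{-C_k}$ factors, where $C_k$ depends only on $k$.
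\end{lemma}

These statements give both theorems.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $L\ge5$. Proposition~\ref{prop:mover} and Lemma~\ref{lem:exact} give turns with $11L+12$ distinct projections, $\delta^{-1-2/L-o(1)}$ factors, and loss $\delta^{1-2/L-o(1)}$. Since $(1-2/L)/(1+2/L)>1-4/L$, for all large $M$ there is a
\begin{equation}\label{eq:turn}
\bigl(11L+12,\ \lfloor(M-4)/8\rfloor,\ M^{-1+4/L}\bigr)\text{-turn with }\norm{Tv-v}\ge2/3.
\end{equation}
Take $L=\lfloor(K-14)/11\rfloor$, so that $4/L\le44/(K-24)\le60/K$. Now apply Lemma~\ref{lem:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
The zero projection on $\R$ is a $(1,1,1)$-turn, so Lemma~\ref{lem:path} gives the lower bound for three parties. Theorem~\ref{thm:upper} and $E_D\le9$ give the upper bound for four.

For five parties, \eqref{eq:turn} with $L=5$ gives a $(67,n,n^{-1/5})$-turn with $\norm{Tv-v}\ge2/3$ for all large $n$. Replace each factor using Lemma~\ref{lem:three} with $\varepsilon=n^{-3}$. All maps are contractions, so the final vector changes by at most $n^{-2}$. The result is a $(3,n^C,3n^{-1/5})$-turn. Apply Lemma~\ref{lem:path} with the largest $n$ satisfying $8n^C+4\le M$.
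\end{proof}

\section{Constructing Movers}\label{sec:movers}

We first build a mover with many colors. We then show how one mover can operate another, and iterate.

\subsection{Folding}

\begin{lemma}\label{lem:fold}
For all integers $m,\Lambda\ge1$, there is a $(2^{-\Lambda},2^\Lambda)$-mover for $\R^m$ with $1+m(2\Lambda+1)$ colors and overhead $O(m\Lambda^2)$.
\end{lemma}

\begin{proof}
Let $\delta=2^{-\Lambda}$. On $[-1,1]$ define $\phi_0(\tau)=\tau$ and $\phi_{i+1}=|\phi_i|-2^{-i-1}$. Each $\phi_i$ is $1$-Lipschitz, and $|\phi_i|\le2^{-i}$. The space $W$ has coordinates $t_{q,i}$ for $1\le q\le m$ and $0\le i\le\Lambda$. The contact is $\{y_q=t_{q,0}\text{ for all }q\}$. The other colors are the hyperplanes
\[
t_{q,i+1}=\pm t_{q,i}-2^{-i-1}\quad(0\le i<\Lambda),\qquad t_{q,\Lambda}=0.
\]
For $\tau$ in the unit ball of $\R^m$, let $t(\tau)=(\phi_i(\tau_q))_{q,i}$. We move the origin of $W$ to $t(0)$.

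The point $t(\tau)$ lies on one hyperplane of each $\pm$ pair, and within $\delta$ of each $\{t_{q,\Lambda}=0\}$. These hyperplanes have normals $e_{q,i+1}\mp e_{q,i}$ and $e_{q,\Lambda}$. Each $e_{q,i}$ is a combination of the normals with the same $q$, with coefficients in $\{0,\pm1\}$. So if $\norm{\tau'-\tau}\le\delta$, we can go from $t(\tau)$ to $t(\tau')$ by $m(\Lambda+1)$ normal vectors of total norm $O(m\Lambda^2\delta)$. If the main variable equals $\tau$, we may also carry it to $\tau'$. To do so, first add the contact normal that changes it by $\tau'-\tau$, and then correct $W$ as before.

To join $y$ and $y'$, move $\tau$ from $0$ to $y$ with the main variable fixed. Move both along the segment to $y'$, and then move $\tau$ alone back to $0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
For large $\Lambda$, Lemma~\ref{lem:fold} with $m=1$ and Lemma~\ref{lem:exact} give a $(2\Lambda+10,2^\Lambda\Lambda^C,2^{-\Lambda}\Lambda^C)$-turn. Apply Lemma~\ref{lem:path} with the largest admissible $\Lambda$. Conversely, if $4\le K=o(\log M/\log\log M)$, then $K^4M^{-2/(K-2)}$ is eventually smaller than every negative power of $\log M$. Theorem~\ref{thm:upper} then rules out such a bound.
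\end{proof}

\subsection{Composition}

Fix $0<\theta\le1$ and a finite set $\Pi$. Let $\cO$ be a family of subsets of $\Pi$. An \emph{$\cO$-driver} is a mover with a \emph{palette} of non-contact colors indexed by $\Pi$, and with two further properties. We write its points as $(y,a)$.
\begin{itemize}
\item[(D1)] The contact has an equation $Ga+\theta By=o$, where $GG^*=I$ and $\norm B\le1$.
\item[(D2)] For each $O\in\cO$, the walks can be chosen so that they use no color of $O$, and every contact step ends at a point lying on all the palette colors.
\end{itemize}

\begin{lemma}\label{lem:base}
For every $\cO$ and $m$, there is an $\cO$-driver for $\R^m$ with parameters $(\theta,\theta^{-2})$, with $2+|\Pi|$ colors, and with overhead $\max\{6,2m,2+|\Pi|\}$.
\end{lemma}

\begin{proof}
Let $W=\R^m$. Use the contact $\{a=\theta y\}$ and the color $\{a=0\}$, and let each palette color be the whole space. The point $(y,0)$ is within $\theta$ of all colors. For $\norm w\le\theta$, adding the normals $(\theta w,-w)$ and $(0,w)$ moves it by $(\theta w,0)$ in two $4\theta$-steps. At most $\lceil2\theta^{-2}\rceil$ such moves are needed.
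\end{proof}

This driver is slow, but it depends on its main variable only through $\theta y$. It can therefore be connected to another mover through a copy of that mover's state, shrunk by the factor $\theta$. The copy is so small that the driver can create and erase it cheaply. We keep the copy in one of many slots, and the slot determines which color is simulated. The palette keeps the other slots empty.

\begin{lemma}[Composition]\label{lem:compose}
Suppose we are given the following.
\begin{itemize}
\item A $(\theta,n_2)$-mover for $U$ with overhead $X$, called \emph{coarse}.
\item A family $\cO'$ of at most $X^2$ subsets of $\Pi$ of equal size, each labeled by a coarse color. Every $O\in\cO$ has a superset in $\cO'$ with each label.
\item An $\cO'$-driver with parameters $(\delta_1,n_1)$ and overhead $X_1$, called \emph{fine}, whose main variable has dimension at least $X^4$.
\end{itemize}
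Then there is an $\cO$-driver for $U$ with parameters $(\theta\delta_1,n_1n_2)$ and overhead $X_1X^C$. It has three more colors than the fine driver.
\end{lemma}

\begin{proof}
Write coarse points as $\xi=(y,a')\in H=U\oplus W'$. Coarse color $j$ has an equation $Q_j\xi=b_j$, where $Q_j$ projects onto its normal space $N_j$. Let $j=1$ be the contact. Replacing unused colors by the whole space, we have $\norm{b_j}\le2X$ by (M1).

Dilate the fine driver by $2X\theta$. It now joins points in the ball of radius $2X\theta$ by $\delta$-steps, where $\delta=2XX_1\theta\delta_1$. Write its points as $(y_1,a)$, with $a\in W$, and its contact as $Ga+\theta By_1=o$. A contact step adds $(\theta B^*u,G^*u)$ for some $\norm u\le2\delta$. At both ends, the contact equation holds up to an error of norm at most $2\delta$.

\emph{The system.}
Let $Z$ be the direct sum of one copy of $W'\oplus\R$ for each $P\in\cO'$. We call the components $z_P$ of $z\in Z$ \emph{slots}. Both $H$ and $Z$ have dimension at most $X^4$, so we regard each as a subspace of the fine main space. If $P$ has label $j\ne1$, define $\Phi_P(a',\zeta)=Q_ja'-\zeta b_j$. If it has label $1$, let $\Phi_P=0$. Put $\kappa=\sqrt{1+\theta^2}$.

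The new system lives on $H\oplus Z\oplus W$. Replace the fine contact by four colors:
\begin{align*}
\text{direct:}&\quad Ga+\theta B(Q_1\xi-b_1)=o, &
\text{load:}&\quad Ga+\theta Bz=o,\\
\text{link:}&\quad Ga+\kappa B\textstyle\sum_P\Phi_Pz_P=o, &
\text{copy:}&\quad \textstyle\sum_Pz_P=\theta(a',1).
\end{align*}
Since $GG^*=I$, the distance to any of the first three is at most the error in its equation. Keep the other fine colors as conditions on $a$. To palette color $\pi$, add the conditions $z_P=0$ for all $P\ni\pi$.

\emph{The walk.}
Fix $O\in\cO$. We simulate a coarse walk step by step, with $z=0$ and $a=0$ between steps. Consider a step $\xi\to\xi'$ of color $j$, and choose $O'\supseteq O$ with label $j$. All fine walks below are those that (D2) provides for $O'$. Between fine steps, only slot $O'$ will be nonzero. Hence the non-contact fine steps remain valid, and we only have to implement the contact steps.

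If $j=1$, run the fine walk from $Q_1\xi-b_1$ to $Q_1\xi'-b_1$. Both points have norm at most $X\theta$. By (M2), each change $\theta B^*u$ of the fine main variable lies in $N_1$. Adding it to the coarse point, and adding $G^*u$ to $a$, is thus a direct step.

If $j\ne1$, first use a fine walk with the load color to move $z$ from zero to the state
\begin{equation}\label{eq:lock}
z_{O'}=\theta(a',1),\qquad z_P=0\quad(P\ne O').
\end{equation}
This state has norm at most $2X\theta$, and by (M2) the other slots stay empty on the way. Next run the fine walk from $\kappa(Q_j\xi-b_j)$ to $\kappa(Q_j\xi'-b_j)$. We represent its main variable by $\kappa(Q_ja'-b_j)$, and we maintain \eqref{eq:lock} as $a'$ changes. Under \eqref{eq:lock} the copy equation holds, and the link equation is the fine contact equation.

Consider a fine contact step, and put $v=B^*u$. By (M2), $v\in N_j$. We must add $G^*u$ to $a$, add $\theta v/\kappa$ to $a'$, and add $(\theta^2v/\kappa,0)$ to $z_{O'}$. We do this in three stages.
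\begin{enumerate}
\item A link step adds $G^*u$ to $a$ and $\kappa\Phi_P^*v$ to each slot $P$. Slot $O'$ receives $\kappa(v,-\ip{b_j}{v})$.
\item A copy step adds $\theta v/\kappa$ to $a'$ and subtracts $(v/\kappa,-\kappa\ip{b_j}{v})$ from every slot. Since $\kappa-1/\kappa=\theta^2/\kappa$, slot $O'$ is now correct.
\item Each other slot $P$ now has norm $O(X\delta)$. Since $|P|=|O'|$, there is some $\pi\in P\setminus O'$, and one step of palette color $\pi$ empties the slot.
\end{enumerate}
In the third stage, $a$ lies on all fine palette colors by (D2), and $\pi$ imposes no condition on slot $O'$. So all steps in the three stages are $O(X^3\delta)$-steps. After reaching $\xi'$, use one more fine walk with the load color to return $z$ to zero.

\emph{Verification.}
Only the direct color involves $y$, so it is the new contact and (M3) holds. Its coefficient on the variables other than $y$ is an operator $\tilde G$ with $\tilde G\tilde G^*\succeq I$. Multiplying its equation by $(\tilde G\tilde G^*)^{-1/2}$ gives (D1). The walk uses no color of $O$. Direct steps are fine contact steps taken with $z=0$, so (D2) holds. The coarse point stays on $[\xi,\xi']$, which gives (M2). Finally, each coarse step takes $O(X^2X_1n_1)$ steps, and each is an $O(X^4X_1\theta\delta_1)$-step. The dimension and the radius are $O(X^4X_1)$. This gives (M1).
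\end{proof}

\subsection{Proof of Proposition~\ref{prop:mover}}

Fix a large integer $\Lambda$. For an integer $\alpha\ge4$, a \emph{$(k,\delta,n,\alpha)$-family} consists of a $(\delta,n)$-mover for $\R^m$ for every $m\ge\Lambda$, with at most $k$ colors and overhead $m^\alpha$.

There is a $(5^\Lambda,2^{-\Lambda},2^\Lambda,4)$-family. For $m\le2^\Lambda$, use Lemma~\ref{lem:fold}. For $m>2^\Lambda$, the overhead permits $1$-steps, so the single color $\{0\}$ joins any two points of the unit ball in one step.

The next lemma composes $L$ times with one palette. The cost $\theta^{-2}$ of the first driver is paid only once.

\begin{lemma}[Stacking]\label{lem:stack}
Let $L\ge1$ and $1\le r\le\Lambda$ be integers. A $(k,\theta,n,\alpha)$-family with $k\le(4L+1)^r$ yields a
\[
\bigl(3L+2+r(4L+1),\ \theta^{L+1},\ \theta^{-2}n^L,\ C(4\alpha)^L\bigr)\text{-family}.
\]
\end{lemma}

\begin{proof}
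Let $\Pi$ consist of $r$ disjoint copies of $\Z_{4L+1}$. The \emph{sum} of a subset of $\Pi$ is the vector in $\Z_{4L+1}^r$ obtained by adding its elements within each copy. Suppose a set has $2i$ elements in each copy, with $i<L$. We can give it any prescribed sum by adding two new elements from each copy. Indeed, a pair $\{s,t-s\}$ with the required total $t$ is ruled out for at most $4i+1$ values of $s$: at most $4i$ because an element is taken, and one because $2s=t$.

Given $m\ge\Lambda$, put $m_0=m$ and $m_{i+1}=m_i^{4\alpha}$. Let $\mathcal M_i$ be the given mover for $\R^{m_i}$. It has overhead $X_i=m_i^\alpha$, and $m_{i+1}=X_i^4$. Name its colors by distinct vectors of $\Z_{4L+1}^r$. Let $\cO_0=\{\emptyset\}$. For $i<L$, form $\cO_{i+1}$ by extending each set of $\cO_i$ once for each color of $\mathcal M_i$, so that its sum is that color. Label each set by its sum. By induction, $|\cO_{i+1}|\le m_iX_i\le X_i^2\le m_{i+1}$.

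Start with the $\cO_L$-driver for $\R^{m_L}$ from Lemma~\ref{lem:base}, whose overhead is at most $m_L^2$. For $i=L-1,\dots,0$, apply Lemma~\ref{lem:compose} with coarse mover $\mathcal M_i$ to get an $\cO_i$-driver for $\R^{m_i}$. The last driver has $2+|\Pi|+3L$ colors and parameters $(\theta^{L+1},\theta^{-2}n^L)$. Its overhead is at most $m_L^2\prod_{i<L}X_i^C$. Since $\prod_{i<L}X_i\le m_L=m^{(4\alpha)^L}$, this has the claimed form.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mover}]
Let $N=\log_2(1/\delta)$. Define $t_1=2$ and $t_{j+1}=2^{t_j}$, and let $J$ be the first index with $t_J\ge N$. Thus $J=O(\log^*N)$. Put
\[
L_j=2^{j-1}L,\qquad p=\prod_{j\le J}(L_j+1)=2^{O(J^2)},\qquad\Lambda=\lfloor N/p\rfloor,\qquad r_j=\min\{t_j,\Lambda\}.
\]
Implicit constants here may depend on $L$. Note that $\Lambda\to\infty$ as $\delta\to0$.

Start with the $(5^\Lambda,2^{-\Lambda},2^\Lambda,4)$-family, and apply Lemma~\ref{lem:stack} with $(L_j,r_j)$ for $j=J,\dots,1$. The first application is allowed because $r_J=\Lambda$. After application $j+1$, the number of colors is at most
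\[
10r_{j+1}L_{j+1}\le20L_j2^{r_j}\le(4L_j)^{r_j},
\]
using $L_j\ge5$ and $r_j\ge2$. So application $j$ is allowed. The last one has $r_1=2$ and leaves $11L+4$ colors.

If $n=\theta^{-1-\varepsilon}$, then $\theta^{-2}n^{L_j}=(\theta^{L_j+1})^{-1-\varepsilon'}$ with
\[
\varepsilon'=\frac{1+L_j\varepsilon}{L_j+1}\le\varepsilon+\frac1{L_j}.
\]
We start from $\varepsilon=0$ and therefore end with $\varepsilon\le2/L$. The final step parameter is $2^{-\Lambda p}\in[\delta,2^p\delta]$. Application $j$ multiplies $\log\alpha$ by $O(L_j)$, so the final $\alpha$ satisfies $\log\log\alpha=O(J^2)$. The member with $m=\Lambda$ is thus a $(\delta,\delta^{-1-2/L})$-mover with overhead $2^p\Lambda^\alpha=2^{o(N)}$.
\end{proof}

\section{Classification Results}

We use the following part of the Gaussian transfer theorem of \cite{BHH26b}. Let the features be centered and jointly Gaussian, and let $G$ be a linear combination of them with variance at most one. Let the binary label equal $1$ with conditional probability $1/(1+e^{-G})$. Then each logit-passing agent has excess cross-entropy at least an absolute constant times its excess error in the least-squares network with label $G$.

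\begin{proof}[Proof of Corollary~\ref{cor:class}]
All our lower bounds use the instance of Lemma~\ref{lem:path}. Apply the statement above with $G$ equal to its regression label. The features, the parties, and the schedule are unchanged.
\end{proof}

\appendix

\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Put $\bar\delta=X\delta$. The mover gives a walk $y_0=0,y_1,\dots$ of at most $Xn$ steps, all $\bar\delta$-steps, that ends at a unit vector. We imitate it by projections onto affine subspaces, and then make the subspaces linear.

\emph{A register.}
Take a complete binary tree of depth $q=\lceil\log_2X\rceil$. Add a register $a$ with one coordinate per node, initially zero. Set
\[
\varepsilon=\frac1{8X},\qquad\mu=\frac{\bar\delta}{4\sqrt X},\qquad\beta=\frac{\mu(1+\varepsilon^2)}{\varepsilon}.
\]
Eight affine subspaces constrain only the register. Two of them are $\{a=\pm2^q\beta e_{\mathrm{root}}\}$. The other six are indexed by a residue modulo $3$ and a side, left or right. Each requires $a$ to lie in the span of the vectors $e_s+e_{s'}$, where $s$ is an internal node whose depth has that residue and $s'$ is its child on that side.

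Project onto one of the first two, and then onto the $q$ subspaces that describe the route to leaf $i$. Each routing projection shares the value at the current node equally with its child, and erases the value at its parent, if any. At the end, leaf $i$ holds $\pm\beta$ and the other leaves hold zero.

\emph{Pushes.}
For color $j$ of the mover, choose a point $o_j$ on it and an orthonormal basis $(\nu_i)$ of its normal space $N_j$. Replace the color by the affine subspace
\[
\{(\xi,a):a_{\text{leaf }i}=\varepsilon\ip{\xi-o_j}{\nu_i}\text{ for }1\le i\le\dim N_j\}.
\]
A \emph{push} prepares leaf $i$ and then projects onto this subspace. It changes $\xi$ by $\pm\mu\nu_i-\varepsilon^2w/(1+\varepsilon^2)$, where $w$ is the projection of $\xi-o_j$ onto $N_j$.

After imitating $t$ steps, we maintain $\xi=y_t+\sum_jz_j$ with $z_j\in N_j$ and $\norm{z_j}\le\bar\delta$. Advancing $t$ by a step of color $j$, with $\xi$ fixed, changes only $z_j$ and leaves $\norm{z_j}\le3\bar\delta$. While $\norm{z_j}>\bar\delta$, push along a signed basis vector whose inner product with $z_j$ is at most $-\norm{z_j}/\sqrt X$. Here $\norm w\le(k+3)\bar\delta\le4X\bar\delta$, so $\varepsilon^2\norm w\le\mu/(4\sqrt X)$. The push therefore lowers $\norm{z_j}^2$ by at least
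\[
\frac{3\mu\bar\delta}{2\sqrt X}-\frac{25\mu^2}{16}\ge\frac{\bar\delta^2}{4X}.
\]
So $O(X)$ pushes restore the invariant. The register always has norm $X^{O(1)}\delta$, and each projection moves the point by $X^{O(1)}\delta$.

We obtain a trajectory $\chi_0,\dots,\chi_N$ of $N\le X^Cn$ projections onto $k+8$ affine subspaces. It satisfies
\[
\Delta:=\sum_t\norm{\chi_t-\chi_{t-1}}^2\le X^Cn\delta^2,\qquad\norm{\chi_N-\chi_0}\ge1-k\bar\delta\ge0.9.
\]

\emph{Linear subspaces.}
The Gaussian kernel is positive definite, so there are unit vectors $\psi_0,\dots,\psi_N$ with $\ip{\psi_s}{\psi_t}=\exp(-\norm{\chi_s-\chi_t}^2/2)$. For each of the affine subspaces $F$, let $P_F$ project onto $\operatorname{span}\{\psi_s:\chi_s\in F\}$. If step $t$ projects onto $F$ and $\chi_s\in F$, then
\[
\norm{\chi_{t-1}-\chi_s}^2=\norm{\chi_{t-1}-\chi_t}^2+\norm{\chi_t-\chi_s}^2.
\]
Hence $P_F\psi_{t-1}=\exp(-\norm{\chi_t-\chi_{t-1}}^2/2)\,\psi_t$. The corresponding product $T$ sends $v=\psi_0$ to $e^{-\Delta/2}\psi_N$. Thus $\norm{Tv}^2\ge1-\Delta$. Also $\norm{Tv-v}$ is at least the distance from $\psi_0$ to $\R\psi_N$, which is at least $\sqrt{1-e^{-0.81}}>2/3$.
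\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Implicit constants may depend on $k$. Let $1/\tau$ be a large integer. Work in $H\oplus Z\oplus Z'$, where $Z=Z_1\oplus\dots\oplus Z_k$ consists of $k$ copies of $H$, and $Z'$ is a copy of $Z$. Let $F_j$ project onto $H\oplus Z_{j+1}\oplus\dots\oplus Z_k$.

Two projections approximate every $F_j$. Put $\rho=\tau^{2k+2}$. Let $R_1$ project onto $H\oplus Z$, and let $R_2$ project onto $\{(v,z,z'):z'_i=\rho^iz_i\text{ for all }i\}$. Then $(R_1R_2R_1)^s$ fixes $H$, annihilates $Z'$, and multiplies $Z_i$ by $(1+\rho^{2i})^{-s}$. For $s=\rho^{-2j-1}$, this factor is at most $\rho$ when $i\le j$ and at least $1-\rho$ when $i>j$. So the product is within $\rho$ of $F_j$ in operator norm.

Now put $Q_i=I-P_i$ and $\eta_i=\tau^{k+1-i}$. Define $B:H\to Z$ by $(Bv)_i=\eta_iQ_iv$, and let $S=(I+B^*B)^{-1/2}=I+O(\tau^2)$. The map $Vv=(Sv,BSv,0)$ is an isometry within $O(\tau)$ of the inclusion of $H$. The third projection is $R_3=VV^*$. We have
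\[
V^*F_jV=I-S\Bigl(\sum_{i\le j}\eta_i^2Q_i\Bigr)S=I-\eta_j^2Q_j+O(\eta_j^2\tau^2).
\]
Take $r=\eta_j^{-2}\tau^{-1}\le\tau^{-2k-1}$. Both $V^*F_jV$ and $I-\eta_j^2Q_j$ are contractions, so their $r$th powers differ by $O(\tau)$. The second power is within $(1-\eta_j^2)^r\le\tau$ of $P_j$. Hence $(R_3F_jR_3)^r=V(V^*F_jV)^rV^*$ agrees with $P_j$ on $H$ up to $O(\tau)$.

Replacing each $F_j$ by its approximation adds error at most $r\rho\le\tau$. The resulting product has $\tau^{-O(1)}$ factors. Taking $\tau$ of order $\varepsilon$, with a small enough constant, completes the proof.
\end{proof}

\end{document}
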